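# Zero Returns in GARCH-Itô Models: An Integral Test and a Cubic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observed returns are often exactly zero, but the Itô diffusions used in volatility analysis give this event probability zero. Kim, Shin and Wang (2021) asked for a diffusion that produces zero returns and for a study of their effect. We show that volatility need not vanish for this purpose, and we find sharp limits on when and how often zeros can occur. First, we construct an overnight GARCH-Itô process with any predictable zero probability, and we find the supremum of the volatility floors compatible with a given return distribution. Second, when volatility lies in an arbitrary deterministic band, we prove that a zero return is possible if and only if an explicit integral converges. Third, for volatility with a floor and a finite fourth moment but no continuity, we prove that the average distance of returns from conditional normality is cube-summable over dyadic sampling frequencies. The same follows for the fraction of zero returns, and no stronger decay holds. With $m$ observations per day, the critical rate is $(\log m)^{-1/3}$.

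## 1 Introduction

Itô diffusions have been the standard description of asset prices since Black and Scholes (1973), and GARCH models are the standard description of daily volatility (Engle, 1982; Bollerslev, 1986). GARCH-Itô models join the two by specifying a diffusion whose conditional expected integrated variance follows a GARCH recursion (Kim and Wang, 2016; Song et al., 2021). The overnight GARCH-Itô (OGI) model of Kim, Shin and Wang (2021) extends this construction to the period in which the market is closed. Its authors end by noting that their diffusion cannot produce zero returns, and they ask for one that can.

Zero returns are common at both daily and intraday frequencies (Lesmond, Ogden and Trzcinka, 1999; Bandi et al., 2020). Discrete-time models handle them by multiplying the return by a Bernoulli variable (Sucarrat and Grønneberg, 2022; Francq and Sucarrat, 2023). Continuous-time models handle them by freezing the observed price, and an excess of zeros is read as evidence against the Itô hypothesis (Bandi, Pirino and Renò, 2017). This leaves a basic question: which patterns of zero returns does the Itô hypothesis itself permit, if the price never stops moving?

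Earlier work covers two extreme cases. If volatility may vanish or tend to zero, atoms are easy to produce (Bass, 1983; Lowther, 2008; Ekström et al., 2013). If volatility lies between two positive constants, atoms are impossible (Krylov and Safonov, 1981). In that case the return can still have a singular distribution (Fabes and Kenig, 1981) and concentrate anomalously near a point (McNamara, 1985; Gurel-Gurevich, Peres and Zeitouni, 2014; Armstrong and Zeitouni, 2016). At high frequencies, Itô returns are known to be locally normal (Isaacson, 1969), and tests of this property rely on regularity of the volatility (Todorov and Tauchen, 2014). To our knowledge, neither the boundary between the two cases nor the rate of local normality without regularity has been determined.

In this paper, we determine both and construct the requested model. The model keeps the GARCH equations of the OGI process, and its overnight volatility has a floor that we show to be optimal. At a fixed time, we prove that a martingale with $a(t)\le\sigma_t\le b(t)$ can have a zero return over $[0,1]$ exactly when

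$$\int_0^1\frac{a^2(t)\,dt}{\big(\int_t^1a^2\big)^{1/2}\big(\int_t^1b^2\big)^{1/2}}<\infty .$$

Across frequencies, let $Z_k$ be the fraction of zeros among $2^k$ intraday returns. Our main result is that a volatility floor and a fourth moment force $\sum_kZ_k^3<\infty$, and that the expected fractions can eventually exceed any cube-summable sequence. The upper bound comes from a Berry–Esseen inequality summed over all scales, which requires no continuity of the volatility.

Section 2 introduces the model and describes the effect of zero returns. Section 3 gives the integral test, Section 4 gives the cubic law, and Section 5 concludes. Proofs are in the Appendix.

## 2 Overnight GARCH-Itô models with zero returns

All filtrations satisfy the usual conditions. An *Itô martingale* is a square-integrable martingale $X_t=X_0+\int_0^t\sigma_s\,dB_s$, where $B$ is a Brownian motion and $\sigma\ge0$ is predictable. Bounds on $\sigma$ are understood $dt\times dP$-almost everywhere. We write $G$ for a standard normal variable, with distribution function $\Phi$ and density $\phi$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

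On day $n$, the market opens at time $n-1$ and closes at time $n-1+\lambda$, where $0<\lambda<1$. Let $IV_n=\int_{n-1}^{n-1+\lambda}\sigma_t^2dt$ and $r_n=X_n-X_{n-1+\lambda}$. The OGI recursions for the open-to-close ($H$) and close-to-open ($L$) periods are

$$h_n^i=\omega_i+\gamma h_{n-1}^i+\frac{\alpha_i}{\lambda}IV_{n-1}+\frac{\beta_i}{1-\lambda}r_{n-1}^2,\qquad i\in\{H,L\},\tag{2.1}$$

with positive parameters and positive constant initial values. For $0\le p<1$, let

$$\nu_p=p\,\delta_0+(1-p)\,N\big(0,(1-p)^{-1}\big)$$

be the zero-inflated normal distribution with unit variance. Let $p_n\in[0,1)$ be any measurable function of the price path up to the close of day $n$.

**Definition 1.** An Itô martingale $X$ with $\sigma>0$ is a *zero-return OGI process* with floor $\vartheta>0$ if, for every $n$,

1. $E[IV_n\mid\mathcal F_{n-1}]=\lambda h_n^H$;
2. given $\mathcal F_{n-1+\lambda}$, the variable $r_n/\sqrt{(1-\lambda)h_n^L}$ has distribution $\nu_{p_n}$;
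3. $\sigma_t^2\ge\vartheta(1-p_n)h_n^L$ for $t\in(n-1+\lambda,n)$.

By the Itô isometry, the conditional expected overnight integrated variance of such a process is $(1-\lambda)h_n^L$. Each integrated variance is therefore its GARCH term plus a martingale difference, as in Theorem 1(a) of Kim, Shin and Wang (2021).

For a centered distribution $\nu$ with finite variance, let $a^*(\nu)$ be the supremum of all $a\ge0$ such that $Ef(aG)\le\int f\,d\nu$ for every convex Lipschitz $f$.

**Theorem 1.**

(a) *An Itô martingale on $[0,1]$ with $X_0=0$, $X_1\sim\nu$ and $\sigma\ge a$ exists if $0<a<a^*(\nu)$, and does not exist if $a>a^*(\nu)$.*

(b) *A zero-return OGI process exists for every $\vartheta<1$. No such process has $\vartheta\ge1$ unless every $p_n$ is almost surely zero.*

The nonexistence in part (a) is a comparison inequality of the type in Hajek (1985). The new part is the construction, which allows $\nu$ to have atoms.

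**Remark 1.** Under Definition 1, $E[r_n^2\mid\mathcal F_{n-1}]=(1-\lambda)h_n^L$. The moment conditions behind the weighted least squares estimator of Kim, Shin and Wang (2021) thus remain valid when zeros are kept in the sample. Conditioning on $r_n\ne0$ inflates the target by the factor $1/(1-p_n)$.

**Remark 2.** A zero return does not indicate a quiet night. Consider a second process that is frozen overnight with probability $p_n$ and otherwise moves as a Brownian motion. With the same daytime dynamics, the two processes give the same distribution to all observed prices. On a zero-return night, the integrated variance is zero under the second process. Under Definition 1 it is at least $\vartheta(1-p_n)$ times its forecast. Prices therefore do not identify the variance of such nights.

## 3 Zero returns at a fixed time

### 3.1 A model setup

We rescale one return period, such as a night, to $[0,1]$. Let $a$ and $b$ be Borel functions with $0<a\le b$ and $\int_0^1b^2<\infty$. Let $\mathcal M(a,b)$ be the class of Itô martingales, on any filtered space, with $a(t)\le\sigma_t\le b(t)$. Define

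$$\underline V(t)=\int_t^1a^2,\qquad \overline V(t)=\int_t^1b^2,\qquad \mathcal I(t)=\int_0^t\frac{a^2(s)\,ds}{\sqrt{\underline V(s)\overline V(s)}},\qquad \mathcal I=\mathcal I(1).$$

After time $t$, the price must accumulate variance at least $\underline V(t)$ and can accumulate at most $\overline V(t)$. Let $p^*$ be the supremum of $P(X_1=X_0)$ over $\mathcal M(a,b)$.

### 3.2 An integral test

**Theorem 2.**

(a) *If $\mathcal I=\infty$, then $P(X_1=x)=0$ for every $X\in\mathcal M(a,b)$ and every $\mathcal F_0$-measurable $x$.*

(b) *If $\mathcal I<\infty$, then for every real $x$ there is $X\in\mathcal M(a,b)$ with $X_0=0$ and $P(X_1=x)>0$.*

(c) *In all cases, $c\min(1,\mathcal I)\le1-p^*\le2\mathcal I$.*

No monotonicity or regularity of the band is assumed. Part (c) shows that the integral also measures, up to constants, the smallest possible probability of a nonzero return.

**Remark 3.** If $b/a$ is constant, then $\mathcal I=\infty$. Thus no deterministic seasonal pattern, such as a U-shape, creates zero returns. Now let $\ell(t)=\log\{e/(1-t)\}$ and $q>0$. For either band $(1,\ell^{q})$ or $(\ell^{-q},1)$, the integrand is of order $\{(1-t)\ell^q(t)\}^{-1}$. Zero returns are then possible exactly when $q>1$. Volatility can stay above one and grow only slightly faster than a logarithm near the open.

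**Remark 4.** The process in part (b) moves quickly until it reaches the target and slowly afterwards. Fast–slow controls of this kind drive the concentration results for constant bands cited in Section 1.

## 4 Zero returns across sampling frequencies

We now let $[0,1]$ be a trading day. Let $\mathcal D_k$ be its partition into $2^k$ equal intervals. For $I=(s,t]\in\mathcal D_k$, write

$$\Delta_IX=X_t-X_s,\qquad V_I=\int_I\sigma_u^2\,du,\qquad v_I=E[V_I\mid\mathcal F_s].$$

The distance of this return from conditional normality is

$$\kappa_I=\sup_y\big|P(\Delta_IX\le y\mid\mathcal F_s)-\Phi(y/\sqrt{v_I})\big|.$$

Equivalently, $\kappa_I$ is the largest coverage error of a Gaussian Value at Risk based on the true conditional variance. Define

$$\bar\kappa_k=2^{-k}\sum_{I\in\mathcal D_k}\kappa_I,\qquad Z_k=2^{-k}\sum_{I\in\mathcal D_k}\mathbf 1\{\Delta_IX=0\}.$$

**Assumption 1.** $X$ is an Itô martingale, $\sigma\ge a$ for a constant $a>0$, and $E\int_0^1\sigma_t^4dt<\infty$.

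The assumption permits arbitrary leverage and feedback, and volatility paths that are nowhere continuous.

**Theorem 3.**

(a) *Under Assumption 1,*

$$\sum_{k\ge0}E\bar\kappa_k^{\,3}\le\frac{C}{a^4}\int_0^1\operatorname{Var}(\sigma_t^2)\,dt.\tag{4.1}$$

*The same bound holds for $\sum_k(EZ_k)^3$, and $\sum_kEZ_k^3<\infty$.*

(b) *Let $z_k\ge0$ satisfy $\sum_kz_k^3<\infty$. There is an Itô martingale with $\sigma^2\ge1/2$, $\int_0^1\sigma_t^2dt=1$ and $E\int_0^1\sigma_t^q\,dt<\infty$ for all $q>0$, such that $EZ_k\ge z_k$ for all large $k$.*

A nonnegative sequence is therefore eventually dominated by the expected zero fractions of some process satisfying Assumption 1 if and only if it is cube-summable. Since $EZ_k\le2E\bar\kappa_k$, the same characterization holds for the distances from normality. For example, $k^{-1/3}/\log k$ is possible and $k^{-1/3}$ is not.

**Remark 5.** The exponent has a simple interpretation. To create an atom of mass $\varepsilon$, the volatility must react during the final fraction $\varepsilon^2$ of an interval, and only on an event of probability about $\varepsilon$. This costs $\varepsilon^3$. Part (a) shows that nothing is cheaper and that the cost must be paid again at each frequency.

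**Remark 6.** The martingale Berry–Esseen bound of Heyde and Brown (1970) controls the *fifth* power of the Kolmogorov distance by the normalized variance of the quadratic variation. Bounds of that form cannot be improved, as shown by martingales that concentrate near a point at the last moment (Bolthausen, 1982; Mourrat, 2013). We obtain the third power by weighting news about the integrated variance by the time remaining. Our proof uses the Itô expansion along expected remaining variance of Alòs (2012). The summation over scales is in the spirit of Dorronsoro (1985).

The pathwise conclusions extend to prices with drift and jumps.

**Corollary 1.** *Let $dX_t=\mu_tdt+\sigma_tdB_t+J_td\Lambda_t$ on $[0,1]$, where $\Lambda$ is a Poisson process and $\int_0^1(\mu_t^2+\sigma_t^2)dt<\infty$ almost surely.*

(a) *For fixed $s<t$, almost surely $X_t\ne X_s$ on the event $\{0<\liminf_{u\uparrow t}\sigma_u\le\limsup_{u\uparrow t}\sigma_u<\infty\}$.*

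(b) *Almost surely, $\sum_kZ_k^3<\infty$ on the event $\{\inf_t\sigma_t>0,\ \int_0^1\sigma_t^4dt<\infty\}$.*

Part (a) explains the limitation noted by Kim, Shin and Wang (2021). No model whose volatility is positive and continuous at the open can have zero overnight returns, whatever its dynamics. By part (b), a zero fraction with a positive limit refutes every model with a floor and $\int\sigma^4<\infty$. By Theorem 3(b), a fraction that declines only slightly faster than $(\log m)^{-1/3}$, where $m=2^k$, does not refute that class.

## 5 Conclusion

Zero returns are compatible with an Itô price whose volatility is bounded away from zero, and with the GARCH equations of the OGI model. They require irregular volatility at the observation times. An integral test gives the exact requirement at one time, and a cubic law gives the exact constraint across frequencies.

The integral test concerns deterministic bands. The cubic law concerns dyadic grids and uses a floor and a fourth moment, and we have not shown that this moment order is the weakest possible. Our constructions show what the Itô hypothesis allows. Whether they describe actual zeros better than models of stale prices is an empirical question that we have not examined.

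## Appendix: Proofs

### A.1 Proof of Theorem 1

**Nonexistence in (a).** For convex Lipschitz $f$, let $u(v,x)=Ef(x+\sqrt v\,G)$, so that $u_v=u_{xx}/2$. If $X_0=0$ and $\sigma\ge a>0$, Itô's formula gives

$$Ef(X_1)-Ef(aG)=\frac12E\int_0^1u_{xx}\big(a^2(1-t),X_t\big)(\sigma_t^2-a^2)\,dt\ge0.\tag{A.1}$$

Hence $a\le a^*(\nu)$.

**Existence in (a).** Choose $a'>a$ such that $a'G$ is dominated by $\nu$ in convex order. By Strassen (1965), two laws in convex order are the marginals of a one-step martingale. So there is a Borel function $F$ such that, for independent standard normals $G$ and $G'$,

$$F(G,G')\sim\nu,\qquad E[F(G,G')\mid G]=a'G.$$

Choose $\delta_k>0$, $k\ge1$, with $\sum_k\delta_k=1$ and $L:=\sum_k\sqrt{\delta_k}\le a'/a$. A geometric sequence with small ratio will do. Put $t_k=\sum_{j\le k}\delta_j$, $w_k=\sqrt{\delta_k}/L$ and $\rho_k=\sum_{j\le k}w_j$, with $t_0=\rho_0=0$.

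Take independent Brownian motions $W^1,W^2,W^3$ with their joint filtration. Let $G_k$ be the standardized increment of $W^1$ on $(t_{k-1},t_k]$. Let $G_k'$ and $G_k''$ be the standardized increments of $W^2$ and $W^3$ on the *next* interval $(t_k,t_{k+1}]$. Set $\xi_k=F(G_k,G_k')$, and call $k$ selected if $\Phi(G_k'')\le w_k/\rho_k$.

The index 1 is always selected, and by the Borel–Cantelli lemma there is a last selected index $J$. Since $\prod_{j\ge k}(1-w_j/\rho_j)=\rho_{k-1}$, we have $P(J=k)=w_k$. Also $J$ is independent of $(\xi_k)$, so $\xi_J\sim\nu$.

Define $X_t=E[\xi_J\mid\mathcal F_t]$. Then $X_0=0$, $X_1=\xi_J$, and $dX=\sum_iH^idW^i$ by martingale representation. Let $J_k$ be the last selected index not exceeding $k$. For $t\in(t_{k-1},t_k]$, the selections from index $k$ onward are independent of $\mathcal F_t$ and of all the $\xi_j$. Moreover, $E[\xi_j\mid\mathcal F_t]=0$ for $j>k$. Therefore

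$$X_t=w_k\,a'\,\frac{W^1_t-W^1_{t_{k-1}}}{\sqrt{\delta_k}}+\rho_{k-1}E[\xi_{J_{k-1}}\mid\mathcal F_t],$$

where the last term is absent for $k=1$. That term does not involve the increments of $W^1$ after $t_{k-1}$. Hence $H^1=a'/L$ throughout, and $X$ is an Itô martingale with $\sigma=|H|\ge a$.

**Part (b).** For $\nu_p$, we can take

$$F(G,G')=\frac{G\,\mathbf 1\{\Phi(G')>p\}}{\sqrt{1-p}},\qquad a'=\sqrt{1-p}.$$

With $L\le\vartheta^{-1/2}$, the construction gives a martingale $Y$ with $Y_1\sim\nu_p$ and squared volatility at least $\vartheta(1-p)$. It applies unchanged when $p$ is a random variable known at time zero and independent of the Brownian motions.

We now proceed day by day with new Brownian motions. During trading day $n$, let $\sigma_t^2=h_n^H\eta_t$, where $\eta$ is a positive martingale equal to one at the open. During the night, use $Y$ with $p=p_n$ and set

$$X_{n-1+\lambda+(1-\lambda)s}=X_{n-1+\lambda}+\sqrt{(1-\lambda)h_n^L}\;Y_s,\qquad0\le s\le1.$$

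Conditions 1–3 hold. By (2.1) and induction, $Eh_n^i<\infty$, so $X$ is square-integrable.

Conversely, suppose that $\vartheta\ge1$. Condition on the close and rescale the night. Since $\int|x|\,d\nu_p=\sqrt{1-p}\,E|G|$, the left side of (A.1) vanishes for $f(x)=|x|$ and $a^2=1-p$. Here $u_{xx}>0$, so $\sigma^2=1-p$ almost everywhere. As $\nu_p$ has unit variance, $p=0$. ∎

### A.2 Proof of Theorem 2

**Part (a) and the lower bound in (c).** After subtracting $x$, we may take the target to be zero. All expectations in this step are conditional on $\mathcal F_0$. Put $\zeta_t=|X_t|/\sqrt{\overline V(t)}$ for $t<1$.

After a stopping time $\tau$, the martingale $X$ is a time-changed Brownian motion whose remaining clock is at most $\overline V(\tau)$. The reflection principle gives

$$P(X_1=0\mid\mathcal F_\tau)\le2\Phi(-\zeta_\tau)\qquad\text{on }\{\tau<1\}.\tag{A.2}$$

Let $c_0=E|G|$, $u(v,x)=E|x+\sqrt v\,G|$, and

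$$H_t=u(\underline V(t),X_t)-c_0\sqrt{\underline V(t)}.$$

Then $0\le H_t\le|X_t|$. By Itô's formula, the drift of $H$ is

$$\frac12u_{xx}\,(\sigma_t^2-a^2(t))+\frac{c_0a^2(t)}{2\sqrt{\underline V(t)}}\ \ge\ \frac{c_0a^2(t)}{2\sqrt{\underline V(t)}}.$$

Since $\overline V^{-1/2}$ is increasing and $H\ge0$, the process $H_t\overline V(t)^{-1/2}-\frac{c_0}2\mathcal I(t)$ is a submartingale on $[0,1)$. Its initial value is nonnegative.

For $n>\zeta_0$, let $\tau_n=\inf\{t:\zeta_t\ge n\}\wedge1$. Optional stopping gives

$$n\ \ge\ E\zeta_{t\wedge\tau_n}\ \ge\ \frac{c_0}2\,\mathcal I(t)\,P(\tau_n\ge t),\qquad t<1.\tag{A.3}$$

If $\mathcal I=\infty$, then $\tau_n<1$ almost surely. By (A.2), $P(X_1=0)\le2\Phi(-n)$ for all large $n$, which proves (a).

Now let $X_0=0$ and $q=P(X_1\ne0)$. Since $1-2\Phi(-z)\ge2z/3$ on $[0,1]$, (A.2) gives

$$P(\tau_1<t)\le E\zeta_{t\wedge\tau_1}\le3q/2.$$

Insert this in (A.3) and let $t\uparrow1$. For finite $\mathcal I$, we obtain $3q\ge c_0\mathcal I(1-3q/2)$. For infinite $\mathcal I$, we have $q=1$. In both cases $q\ge c\min(1,\mathcal I)$.

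**Part (b) and the upper bound in (c).** Assume $\mathcal I<\infty$. By translation, it suffices to reach zero from an arbitrary starting point $x_0$. Define $t_k$ by $\underline V(t_k)=4^{-k}\underline V(0)$.

For a Brownian motion $W$, let $X_t=x_0+W_{T(t)}$ and $T(t)=\int_0^t\sigma_s^2ds$, with the following rule. On $(t_k,t_{k+1}]$, set $\sigma=b$ until the first zero of $X$ in $[t_k,t_{k+1}]$, and set $\sigma=a$ afterwards. This determines $T$ path by path, and each $T(t)$ is a bounded stopping time of $W$. Thus $X\in\mathcal M(a,b)$ in the time-changed filtration.

Let $A_k$ be the event that $X$ has a zero in $[t_k,t_{k+1}]$. For $k\ge1$, let $F_k$ be the event that $A_{k-1}$ occurs and $X$ has no zero in $[t_k,1)$. On $A_{k-1}$, condition on the past at the first zero in $[t_{k-1},t_k]$. Then $X_{t_k}$ is centered normal with variance at most $\underline V(t_{k-1})$.

On $F_k$, the rule uses $\sigma=b$ throughout $(t_k,1)$. A Brownian motion started at $y$ avoids zero for a time $v$ with probability at most $|y|/\sqrt v$. The conditional probability of $F_k$ is therefore at most

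$$\sqrt{\frac{\underline V(t_{k-1})}{\overline V(t_k)}}=\frac{4\big\{\sqrt{\underline V(t_k)}-\sqrt{\underline V(t_{k+1})}\big\}}{\sqrt{\overline V(t_k)}}\le2\{\mathcal I(t_{k+1})-\mathcal I(t_k)\}.$$

If $A_j$ occurs and $X_1\ne0$, continuity implies that $F_k$ occurs for some $k>j$. Each $A_j$ has positive probability, and

$$P(X_1\ne0\mid A_j)\le2\{\mathcal I-\mathcal I(t_{j+1})\}.$$

Taking $j$ large proves (b). If $x_0=0$, then $A_0$ is certain, and $j=0$ gives $1-p^*\le2\mathcal I$. ∎

### A.3 Proof of Theorem 3(a)

We use one lemma for a single interval and one for the sum over scales.

**Lemma 1.** *Let $I=(s,t]$ and $N_u=E[V_I\mid\mathcal F_u]$. Under Assumption 1,*

$$|I|\,\kappa_I^3\le Ca^{-4}\mathcal E_I,\qquad\text{where}\quad\mathcal E_I=E\Big[\int_{(s,t)}\frac{d[N]_u}{t-u}\,\Big|\,\mathcal F_s\Big].$$

*Proof.* The martingale $N$ may jump, but not at $t$, because $V_I$ is $\mathcal F_{t-}$-measurable. Fix $r>0$ and $y\in\mathbb R$, and put

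$$S_u=r^2+N_u-\int_s^u\sigma_w^2\,dw,\qquad x_u=X_u-X_s-y.$$

Then $S_s=r^2+v_I$ and $S_t=r^2$. Both $S_u$ and $S_{u-}$ are at least $r^2+a^2(t-u)$.

For $S\ge r^2$, write $z=x/\sqrt S$ and $\rho=r/\sqrt S\in(0,1]$, and define

$$\Psi^\pm(S,x)=\pm\Phi(-z)+2\rho(2-\rho)\phi(z).$$

Either function, denoted by $\Psi$, has the following properties.

1. Since $\Phi(-|z|)\le2\phi(z)$, we have $\Psi^\pm(r^2,x)\ge\pm\mathbf 1\{x\le0\}$.
2. Both $\Phi(-z)$ and $\rho\phi(z)$ solve $f_S=f_{xx}/2$. Hence $\frac12\Psi_{xx}-\Psi_S=-\theta$, where $\theta=r^2S^{-2}\phi(z)$.
3. For fixed polynomials $P$ and $Q$, we have $\Psi_{Sx}=S^{-3/2}P(\rho,z)\phi(z)$ and $\Psi_{SS}=S^{-2}Q(\rho,z)\phi(z)$. Consequently,

$$\frac{\Psi_{Sx}^2}{4\theta}+|\Psi_{SS}|\le\frac{C}{r^2S}.\tag{A.4}$$

Apply Itô's formula to $\Psi(S_u,x_u)$. The first derivatives of $\Psi$ are bounded, so the stochastic integrals are martingales. With $N^c$ the continuous martingale part of $N$, the remaining continuous terms are

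$$-\theta\,d\langle X\rangle+\Psi_{Sx}\,d\langle N^c,X\rangle+\tfrac12\Psi_{SS}\,d\langle N^c\rangle.$$

By the Kunita–Watanabe inequality, the first two terms sum to at most $\Psi_{Sx}^2\,d\langle N^c\rangle/(4\theta)$.

Since $X$ is continuous, a jump at time $u$ contributes only a second-order Taylor remainder in $S$. By (A.4), this remainder is at most $C(\Delta N_u)^2/\{r^2a^2(t-u)\}$. The same coefficient bounds the $d\langle N^c\rangle$ terms. Using property 1, we obtain

$$\pm P(\Delta_IX\le y\mid\mathcal F_s)\le\Psi^\pm(r^2+v_I,-y)+\frac{C\mathcal E_I}{a^2r^2}.$$

Directly from the definition,

$$\Psi^\pm(r^2+v_I,-y)\le\pm\Phi(y/\sqrt{v_I})+Cr/\sqrt{v_I}.$$

Also $v_I\ge a^2|I|$. These bounds hold almost surely for all rational $r$ and $y$ at once, so

$$\kappa_I\le C\inf_{r>0}\Big\{\frac{r}{a\sqrt{|I|}}+\frac{\mathcal E_I}{a^2r^2}\Big\}\le C\Big(\frac{\mathcal E_I}{a^4|I|}\Big)^{1/3}.\qquad∎$$

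Write $\Sigma=\int_0^1\operatorname{Var}(\sigma_u^2)du$. For a dyadic interval $K$, let $e_K=E(V_K-v_K)^2$, and let $K^-$ and $K^+$ be its left and right halves.

**Lemma 2.** *Summing over all dyadic intervals, $\sum_Ke_K/|K|\le6\Sigma$.*

*Proof.* For $K^-=(s,s']$, let $\Pi_K=E[\,\cdot\mid\mathcal F_{s'}]-E[\,\cdot\mid\mathcal F_s]$, an orthogonal projection in $L^2$. We have

$$V_K-v_K=\{(V_{K^-}-v_{K^-})+\Pi_KV_{K^+}\}+(V_{K^+}-v_{K^+}).$$

The term in braces is $\mathcal F_{s'}$-measurable and thus orthogonal to the last term. Using $(x+y)^2\le\frac32x^2+3y^2$,

$$e_K\le\tfrac32e_{K^-}+e_{K^+}+3\|\Pi_KV_{K^+}\|_2^2.$$

Define

$$\mathsf e_k=\sum_{K\in\mathcal D_k}\frac{e_K}{|K|},\qquad \mathsf f_k=\sum_{K\in\mathcal D_k}\frac{\|\Pi_KV_{K^+}\|_2^2}{|K|}.$$

Then $\mathsf e_k\le\frac34\mathsf e_{k+1}+3\mathsf f_k$. The Cauchy–Schwarz inequality gives $\mathsf e_k\le\Sigma$, so we may iterate to obtain $\sum_k\mathsf e_k\le12\sum_k\mathsf f_k$.

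For fixed $u$, the intervals $K^-$ with $u\in K^+$ are disjoint. The corresponding projections are mutually orthogonal and annihilate constants. By the Cauchy–Schwarz and Bessel inequalities,

$$\sum_k\mathsf f_k\le\frac12\int_0^1\sum_{K:\,u\in K^+}\|\Pi_K\sigma_u^2\|_2^2\,du\le\frac\Sigma2.\qquad∎$$

**Completion of the proof.** Write $K\preceq I$ if $K\subseteq I$ are dyadic intervals with the same right endpoint $t$. The halves $K^-$, for $K\preceq I$, partition the interior of $I$. On $K^-$ we have $t-u\ge|K|/2$, and the expected increment of $[N]$ is $\|\Pi_KV_K\|_2^2\le e_K$. Lemma 1 therefore gives

$$|I|\,E\kappa_I^3\le Ca^{-4}\sum_{K\preceq I}\frac{e_K}{|K|}.\tag{A.5}$$

One interval $K$ can occur in (A.5) for many $I$, so we introduce weights. Let $i(I)$ be the number of strictly larger dyadic intervals with the same right endpoint as $I$. The members of $\mathcal D_k$ with $i(I)=i$ have total length at most $2^{-i}$. By Hölder's inequality,

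$$\bar\kappa_k^{\,3}\le\Big(\sum_{I\in\mathcal D_k}|I|2^{i(I)/2}\Big)^2\sum_{I\in\mathcal D_k}|I|2^{-i(I)}\kappa_I^3\le C\sum_{I\in\mathcal D_k}|I|2^{-i(I)}\kappa_I^3.$$

For fixed $K$, the intervals $I$ with $K\preceq I$ have distinct values of $i(I)$, so their weights $2^{-i(I)}$ sum to at most 2. Summing over $k$ and applying (A.5) and Lemma 2 proves (4.1).

Finally, for $I=(s,t]$ we have $P(\Delta_IX=0\mid\mathcal F_s)\le2\kappa_I$. Hence $Z_k\le2\bar\kappa_k+M_k$, where $M_k$ is an average of $2^k$ martingale differences bounded by one. Since $EM_k=0$ and $E|M_k|^3\le EM_k^2\le2^{-k}$, both statements about $Z_k$ follow. ∎

### A.4 Proof of Theorem 3(b)

We construct $X=W_T$ from one Brownian motion $W$. The time change $T$ differs from the identity only inside small windows.

**Step 1: a time change on one window.** On $[0,1)$, consider the band

$$a^2=\tfrac12,\qquad b^2(t)=\tfrac12+\tfrac1{24}\log^4\tfrac1{1-t}.$$

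Here $\int_0^1b^2=3/2$. Since $b$ is increasing, $\overline V(t)\ge(1-t)b^2(t)$, and so $\mathcal I<\infty$.

For a target $x$, use the time change from the proof of Theorem 2(b) on $[0,1]$. On $(1,2]$, use the constant speed $\sigma^2=2-T(1)\in[1/2,3/2]$. Then $T(2)=2$, $\sigma^2\ge1/2$, and $\int_0^2\sigma^q$ has a deterministic bound for each $q>0$. Moreover, $\pi(x):=P(W_{T(1)}=x)>0$ for every $x$. We call this time change, rescaled to any window, a *pinning step*. It *succeeds* if the process equals the target at the center of the window.

**Step 2: the windows.** Let $M$ be a constant to be fixed below. Choose $k_0\ge1$ and numbers $\varepsilon_k\in\{2^{-1},2^{-2},\dots\}$, for $k\ge k_0$, such that

$$\varepsilon_k\ge Mz_k,\qquad\sum_{k\ge k_0}\varepsilon_k^3\le1.$$

Put $w_k=2^{-k}\varepsilon_k^2/3$. The level-$k$ windows are the intervals $[t-w_k,t+w_k]$, where $t\in(0,1)$ is an odd multiple of $2^{-k}$.

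Windows of the same level are disjoint. Let $t$ and $t'$ be centers of levels $k<l$. Then $2^l(t'-t)$ is a nonzero integer, and $2^lw_k$ is one third of an integer power of two. Hence

$$|t'-(t\pm w_k)|\ge2^{-l}/3>w_l.$$

A window of higher level is therefore either contained in a given window of lower level or disjoint from it.

**Step 3: the process.** Call the level-$k$ window centered at $t$ *triggered* if

$$|W_{t-w_k}-W_{t-2^{-k}}|\le\sqrt{w_k}.$$

This event is known at the start of the window and has probability at most $\varepsilon_k$. Call a window *active* if it is triggered and lies in no triggered window of lower level. Active windows are disjoint.

On each active window, apply the pinning step with target $W_{t-2^{-k}}$. Elsewhere set $\sigma^2=1$, and let $T(u)=\int_0^u\sigma^2$. Each pinning step uses exactly the length of its window, so $T(u)=u$ unless $u$ is interior to an active window.

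Whether a window is active is known at its start. Within an active window, $T(u)$ is a stopping time not earlier than that start. It follows that each $T(u)$ is a stopping time of $W$. Thus $X=W_T$ is an Itô martingale with $\sigma^2\ge1/2$ and $T(1)=1$. The level-$k$ windows have total length $\varepsilon_k^2/3$, so

$$E\int_0^1\sigma_u^q\,du\le1+C_q\sum_k\varepsilon_k^3<\infty .$$

**Step 4: counting zeros.** Fix a level-$k$ center $t$, and put $s=t-2^{-k}$. Let $S_t$ be the event that its window is triggered and that the pinning step would succeed if applied there. This event depends only on increments of $W$ after $s$.

The rescaled target $(W_s-W_{t-w_k})/\sqrt{w_k}$ is centered normal with variance $3\varepsilon_k^{-2}-1$, and it is independent of later increments. Its density is at least $c\varepsilon_k$ on $[-1,1]$. Consequently,

$$P(S_t)\ge c\,\varepsilon_k\int_{-1}^1\pi(x)\,dx=:c_1\varepsilon_k,$$

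where $c_1>0$ is universal.

Call $t$ *clean* if no window of lower level starts in $(s,t]$ and no triggered window of lower level contains $s$. Cleanliness is determined by $W$ up to time $s$, so it is independent of $S_t$.

Suppose that $t$ is clean and $S_t$ occurs. Then the window at $t$ is active. Also $T(s)=s$, because $s$ lies in no window of level $k$ or higher. Hence $X_t=W_s=X_s$, and the return on $(s,t]$ is zero.

It remains to count the centers that are not clean. A window of level $l<k$ that starts in $(s,t]$ has its center at or beyond $t+2^{-k}$. This requires $w_l\ge2^{-k}$. Since $\varepsilon_l\to0$, the number of such windows is at most

$$\sum_{l<k}2^l\,\mathbf 1\{2^{l-k}\le\varepsilon_l^2\}=o(2^k).$$

The points $s$ are spaced $2^{1-k}$ apart. The expected number of them in triggered windows of lower level is at most

$$\sum_{l<k}2^{l-1}\varepsilon_l\,(2^kw_l+1)\le\frac{2^k}6+o(2^k).$$

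There are $2^{k-1}$ centers, so for large $k$ the expected number of clean centers is at least $2^k/4$. Therefore $EZ_k\ge c_1\varepsilon_k/4$. Taking $M=4/c_1$ completes the proof. ∎

### A.5 Proof of Corollary 1

(a) Almost surely, the stated event is covered by countably many events of the following form. For some rational $t_0\in(s,t)$ and some integer $n$, there is no jump in $(t_0,t]$, we have $1/n\le\sigma\le n$ on $(t_0,t)$, and $\int_0^1\mu^2<n$.

Fix $t_0$ and $n$. After $t_0$, delete the jumps, truncate $\sigma$ to $[1/n,n]$, and stop the drift when $\int_0^{\cdot}\mu^2$ reaches $n$. The modified process agrees with $X$ on the event in question. By Girsanov's theorem, its increments after $t_0$ form an Itô martingale under an equivalent measure. Theorem 2(a) applies with a constant band and the $\mathcal F_{t_0}$-measurable target $X_s-X_{t_0}$.

(b) Deleting the finitely many jumps changes $Z_k$ by $O(2^{-k})$. Let $\tau$ be the first time that $\int_0^{\cdot}(\mu^2+\sigma^4)$ exceeds $n$. Replace $\sigma$ by $\max(\sigma,1/n)$ up to $\tau$, and use unit volatility and zero drift afterwards. Under an equivalent measure, the resulting process satisfies Assumption 1, so its zero fractions are almost surely cube-summable. On the stated event, it agrees with the continuous part of $X$ for all large $n$. ∎
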